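# Eigenvector Agreement between Overlapping Subnetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral embeddings of large networks are often computed on overlapping subnetworks and then aligned on the common nodes. The cross-validation procedure NETCROP performs this alignment at the largest candidate dimension, so it also aligns eigenvectors that may carry no information. We ask which eigenvectors two subnetworks have in common when each has $N$ nodes, $m$ of which are not shared.

We consider low rank models with i.i.d. latent positions, edge variances of a common order and no hubs. For any diverging degree, any fixed $k$ and an overlap fraction bounded away from $0$ and $1$, the $k$-th eigenvectors are asymptotically orthogonal on the overlap if and only if they are asymptotically orthogonal to the signal. No eigengap is needed, and the statement fails when hubs are allowed. In dense stochastic blockmodels with a positive definite connectivity matrix, the squared agreement of the leading surplus eigenvectors is $O_p(N^2/m^3)$, the cube of the bound known for minors of Wigner matrices. For dense Erdős–Rényi graphs we show that this order is attained, and we find the exact constant at a fixed overlap fraction. These last two results concern the mean on an event of probability arbitrarily close to one.

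## 1 Introduction

Many network methods begin by embedding the nodes with the leading eigenvectors of the adjacency matrix. For a large network, one may embed several overlapping subnetworks and rotate the embeddings until they match on the shared nodes (Chakraborty et al. 2025, Zheng & Tang 2024). Chakrabarty, Sengupta & Chen (2025) built the cross-validation procedure NETCROP on this operation, which they call stitching. Their Algorithm 3 stitches once, at the largest candidate dimension $d_{max}$, whereas their analysis of the alignment concerns the true dimension $d$.

What is being matched in the remaining dimensions? In their simulations on large networks, two subnetworks share about $92\%$ of their nodes and $85\%$ of their node pairs. They therefore share most of their noise, and one might expect them to share the eigenvectors that this noise creates. If so, agreement on the overlap would be no evidence that an eigenvector is informative.

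Eigenvector variability has been used to select a dimension in multivariate analysis (Luo & Li 2016), and Taing & Levin (2026) study the effect of surplus dimensions on a single network embedding. The work closest to our question is in random matrix theory. Chatterjee (2014) and Bordenave et al. (2020) showed that the top eigenvector of a Wigner matrix is sensitive to resampling. Zhu & Kunisky (2026) treat other eigenvectors, variance profiles and dependent resampling. Bordenave & Lee (2022) cover Erdős–Rényi graphs of degree at least $N^{2/9}$, and suggest as a heuristic that resampling could separate informative eigenvectors from the rest. Bao et al. (2025) compare a Wigner matrix with the minor obtained by deleting $m$ rows and columns. They locate a transition at $m=N^{2/3}$ and bound the squared overlap of the top eigenvectors by $N^{2/3}/m$, both up to factors $N^{\epsilon}$.

In this paper, we bound the agreement of two subnetwork eigenvectors from above and below by their correlation with the signal. The bounds have two consequences.

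1. In low rank models with comparable edge variances and no hubs, at a fixed overlap fraction, agreement vanishes exactly when accuracy does. This proves a node subsampling version of the heuristic of Bordenave & Lee. The signal may be weak or critical, and the degree may diverge arbitrarily slowly.
2. In dense positive definite blockmodels, the squared agreement of the leading surplus eigenvectors is $O_p((N^{2/3}/m)^3)$, with no factor $N^\epsilon$. The dense Erdős–Rényi graph shows that the exponent $3$ cannot be improved.

The proof reads decorrelation from Fourier weights, following Benjamini et al. (1999). It splits the noise into creation and annihilation operators, as in free probability (Voiculescu et al. 1992), and uses a factorization of the kind behind the norm formula of Lehner (1999). The new ingredient is a bound on how quickly the Fourier weight of an eigenvector can grow with the number of nodes involved.

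Section 2 defines agreement and accuracy. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Methodology

We write $[n]=\{1,\dots,n\}$, and $\mathbf I(\cdot)$ for an indicator. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For a set $V$ of nodes, $A_V$ is the principal submatrix of $A$ on $V$. Products and quotients of vectors are taken entrywise. Positive constants $c,C$ may change from line to line, and limits are taken as the subnetwork size $N\to\infty$.

The latent positions $X_1,\dots,X_n\in\mathbb R^d$ are i.i.d., and $P_{ij}=X_i^\top\Lambda X_j$ for a deterministic symmetric matrix $\Lambda$. Both $\Lambda$ and the law of $X_i$ may depend on $n$. Given the positions, $A_{ij}\sim\text{Bernoulli}(P_{ij})$ independently for $i<j$, and $A$ is symmetric with zero diagonal. This covers stochastic blockmodels (SBMs), degree corrected blockmodels (DCBMs) and random dot product graphs (RDPGs).

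### 2.1 The Stitching Matrix

NETCROP draws uniformly at random an overlap part $S_0$ of size $o$ and disjoint parts $S_1,\dots,S_s$ of size $m$. Stitching is done for pairs of subnetworks, so we consider $V_q=S_0\cup S_q$ for $q=1,2$. Put $N=o+m$ and $\alpha=o/N$.

Let $u_{qk}$ be a unit eigenvector for the $k$-th largest eigenvalue of $A_{V_q}$. In each eigenspace we choose a uniformly random orthonormal basis, independently for the two subnetworks. Let $\Pi$ be the projection onto the column space of $P_{V_1}$. The *agreement* and the *accuracy* are
$$
M_{kl}=\sum_{i\in S_0}u_{1k}(i)\,u_{2l}(i),\qquad a_k=\|\Pi u_{1k}\|^2 .
$$
The Procrustes rotation of NETCROP is the polar factor of $(M_{kl})_{k,l\le d_{max}}^\top$, after its rows and columns are multiplied by the square roots of the eigenvalues.

### 2.2 The Edge of the Noise Spectrum

For a sparsity parameter $\rho=\rho_n\in(0,1]$, write
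$$
H=\frac{A_{V_1}}{\sqrt{N\rho}}=\Theta+D+W,\qquad \Theta=\frac{P_{V_1}}{\sqrt{N\rho}},\qquad D=-\operatorname{diag}(\Theta).
$$
The noise $W$ is centred and has zero diagonal. Let $\lambda_k$ be the $k$-th largest eigenvalue of $H$, and let $\Sigma_{ij}=P_{ij}(1-P_{ij})/(N\rho)$ for $i,j\in V_1$. For $\operatorname{Im}z>0$, the Dyson equation
$$
\frac1{g_i(z)}=z-D_{ii}-\sum_j\Sigma_{ij}\,g_j(z) \tag{1}
$$
has a unique solution with negative imaginary parts. It has the form $g_i(z)=\int(z-x)^{-1}\nu_i(dx)$ for probability measures $\nu_i$ supported in $|x|\le\|D\|+2\max_i(\Sigma\mathbf 1)_i^{1/2}$ (Ajanki et al. 2019, Theorem 2.1).

Put $\nu=N^{-1}\sum_i\nu_i$ and $\tau=\max\operatorname{supp}\nu$, and let $g_i(\tau)$ be the limit from the right. These quantities depend on the latent positions only.

A *subnetwork event* $\mathcal E$ is a condition on the positions and edges of a subnetwork that does not depend on how its nodes are labelled. We write $\mathcal E_q$ for the event that $V_q$ satisfies it.

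## 3 Theoretical Results

The two subnetworks can share only those terms in the Fourier expansion of $u_{qk}u_{qk}^\top$ whose nodes all lie in $S_0$. A term on $\ell$ nodes does so with probability at most $\alpha^\ell$. For a surplus eigenvector of a dense blockmodel, we show that the terms on $\ell$ nodes have total squared weight $O(\ell^2/N)$. Summing $\alpha^\ell\ell^2/N$ over $\ell$ gives $N^2/m^3$.

### 3.1 Theory for Low Rank Models

**Assumption 1.** (Comparable variances) There are constants $c_1,c_2>0$ such that $P_{ij}(1-P_{ij})\ge c_1\rho$ and $P_{ij}\le c_2\rho$ for all $i,j$.

**Assumption 2.** (No hubs) There is a constant $c_3$ such that the subnetwork event $\mathcal G=\{\max_i g_i(\tau)\le c_3\}$ has probability tending to one.

Boundedness of $g$ is the usual regularity condition at a spectral edge (Alt et al. 2020). Under Assumption 1, Lemma S2 verifies it in the following cases:

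- an SBM with a fixed number of communities whose probabilities are bounded below;
- a DCBM with such communities and independent degree parameters whose density is bounded below on their range $[\psi_0,1]$, where $\psi_0>0$ is fixed;
- any model in which $\Sigma_{ij}\le\zeta\Sigma_{lj}$ for all $i,l,j$ and a constant $\zeta<2$.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $k\in[N]$, let $\mathcal E\subset\mathcal G$ be a subnetwork event, and let $t\ge\tau$ be a function of the latent positions in $V_1$. Then*
$$
\mathbf E M_{kk}^2\ \ge\ \frac{\alpha^2}{d}(\mathbf E a_k)^2
\qquad\text{and}\qquad
\mathbf E\big[M_{kk}^2\,\mathbf I(\mathcal E_1\cap\mathcal E_2)\big]\ \le\ C\Big(\frac Nm\Big)^3\varepsilon_k, \tag{2}
$$
*where $C$ depends only on $c_1,c_2,c_3$, and*
$$
\varepsilon_k=\mathbf E[a_k\mathbf I(\mathcal E_1)]+\big(\mathbf E[(\lambda_k-t)^2\mathbf I(\mathcal E_1)]\big)^{3/4}+\frac1{N\rho}+\frac dN .
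$$

When the degree diverges, $t$ can be chosen so that only the first term of $\varepsilon_k$ matters.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $d$ and $k$ are fixed, $N\rho\to\infty$, and $\alpha$ is bounded away from $0$ and $1$. Then*
$$
M_{kk}\to0\ \text{in probability}\quad\Longleftrightarrow\quad a_k\to0\ \text{in probability}.
$$
*In that case $M_{kl}$ and $M_{lk}$ also tend to zero in probability for every fixed $l$.*

Theorem 2 places no condition on the sizes or the spacing of the eigenvalues of $P$. It also allows degrees below $\log N$, where $\|W\|$ need not be bounded.

To apply it to strong signals, let $\theta$ be the smallest nonzero singular value of $\Theta$. For $d<k\le N-d$, interlacing gives $|\lambda_k|\le\|D+W\|$. Since $\Theta u_{1k}=(\lambda_k-D-W)u_{1k}$,
$$
a_k\le4\|D+W\|^2/\theta^2. \tag{3}
$$
Hence, in the setting of Theorem 2, each fixed surplus row and column of the stitching matrix vanishes if $N\rho\ge c\log N$ and $\theta\to\infty$ in probability.

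Assumption 2 cannot be dropped, because a single hub creates an eigenvector that is reproducible and uninformative.

**Theorem 3.** *Let $P_{ij}=N^{-1/2}x_ix_j$, where $x_i=25$ with probability $1/N$ and $x_i=1$ otherwise. If $\alpha$ is bounded away from $0$, then $a_2\to0$ in probability, while $\liminf\mathbf EM_{22}^2>0$.*

### 3.2 Theory for SBM

**Assumption 3.** (Dense SBM) The labels $z_i\in[K]$ are i.i.d. with fixed probabilities, each at least $2p_0>0$. Moreover $\rho=1$ and $P_{ij}=B_{z_iz_j}$, where $B$ is a fixed positive definite matrix with entries in $(0,1)$. The dimension $d_{max}>K$ is fixed.

Let $\mathcal E^\kappa$ be the subnetwork event that every community has at least $p_0N$ nodes, that $\|W\|\le\kappa$, and that $|\lambda_k-\tau|\le\kappa N^{-2/3}$ for all $K<k\le d_{max}$.

**Theorem 4.** *Under Assumption 3, $\lim_{\kappa\to\infty}\liminf_N\mathbf P(\mathcal E_1^\kappa)=1$. For $K<k,l\le d_{max}$ and $1\le m<N$,*
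$$
\mathbf E\big[M_{kl}^2\,\mathbf I(\mathcal E^\kappa_1\cap\mathcal E^\kappa_2)\big]\le C_\kappa\frac{N^2}{m^3},\qquad\text{and hence}\qquad M_{kl}^2=O_p\Big(\frac{N^2}{m^3}\Big).
$$
*If $m\le N/2$, the same $O_p$ bound holds when $u_{2l}$ is replaced by the $l$-th eigenvector of $A_{S_0}$.*

The last statement concerns a matrix and its own minor, as in Bao et al. (2025, Theorem 2.2). Their bound is $N^{2/3+\epsilon}/m$, for Wigner matrices and $N^{2/3+\epsilon_0}\le m\le N^{1-\epsilon_0}$. It holds with very high probability and for general entry distributions. Theorem 4 is a bound in probability for Bernoulli entries. It has three times the exponent, and it allows unequal variances and a nonzero mean. For $m\asymp N$ it gives $O_p(1/N)$, the order for two independent random directions.

### 3.3 Theory for Erdős–Rényi Graphs

**Theorem 5.** *Let Assumption 3 hold with $K=1$, and let $2\le k,l\le d_{max}$. Fix $\kappa$ such that $\mathbf P(\mathcal E_1^\kappa)\ge3/4$ for all large $N$.*

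*(a) Uniformly in $1\le m\le N/3$,*
$$
\mathbf E\big[M_{kk}^2\mid\mathcal E^\kappa_1\cap\mathcal E^\kappa_2\big]\asymp\min\{1,N^2/m^3\}.
$$
*In this range, $M_{kk}\to0$ in probability if and only if $m/N^{2/3}\to\infty$.*

*(b) If $\alpha$ converges to a limit in $(0,1)$, then*
$$
\mathbf E\big[M_{kl}^2\mid\mathcal E^\kappa_1\cap\mathcal E^\kappa_2\big]\sim\frac{o\,(2o+m)}{m^3}. \tag{4}
$$

The right side of (4) does not depend on the edge probability or on $k$ and $l$. Attal & Allez (2024) derived the mean overlaps of bulk eigenvectors of a Gaussian matrix and a proportional minor, and their formula shows a cubic singularity when evaluated at the edge. Theorem 5 concerns individual edge eigenvectors of a graph, and part (a) extends down to the transition.

## 4 Discussion

Under the assumptions of Theorem 2, sharing most of the noise does not make two subnetworks share their leading noise eigenvectors. In the dense case the relevant quantity is $m/N^{2/3}$, and it enters through its third power. Thus the size of the non-overlap parts matters a great deal. For $o=8002$ and $m=666$, as in the simulations of Chakrabarty et al. (2025), the right side of (4) is about $0.45$. Formula (4) is asymptotic, but this value suggests that their design lies close to the transition. We have not run numerical experiments.

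The matching lower bound and the constant are proved only for Erdős–Rényi graphs. For sparse networks, we do not claim that the term $1/(N\rho)$ in Theorem 1 is optimal. It would also be of interest to treat Laplacian embeddings and likelihood-based fits.

## Appendix: Proofs of Theoretical Results

### A.1 Preliminary Results

We use four published results. In the first two, $D$ is a bounded deterministic diagonal matrix. The matrix $W'$ is real symmetric, with independent centred entries on and above the diagonal whose variances lie in $[c/N,C/N]$. The quantities $g,\nu,\tau$ are defined by (1) with these variances.

- **(F1)** If the entries of $W'$ are bounded by a sequence tending to zero, the Lévy distance between $\nu$ and the empirical spectral distribution of $D+W'$ tends to zero in probability (Girko 2001, Chapter 1).
- **(F2)** If $\sqrt N W'$ has bounded entries and $g$ is uniformly bounded on the upper half-plane, then for fixed $k$ the $k$-th largest eigenvalue of $D+W'$ is $\tau+O_p(N^{-2/3})$ (Alt et al. 2020, Remark 2.5 and Theorem 2.11).
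- **(F3)** Under Assumption 1, $\|W\|=O_p(1)$ if $N\rho\ge c\log N$ (Lei & Rinaldo 2015, Theorem 5.2). If $P_{ij}\equiv\rho=N^{-1/2}$, then $\mathbf P(\|W\|>2+\epsilon)\to0$ for every $\epsilon>0$ (Vu 2007).
- **(F4)** A convex $1$-Lipschitz function of independent $[0,1]$-valued variables has variance at most $1$ (Boucheron et al. 2013, Theorem 3.17).

To supply diagonal entries for (F1) and (F2), let $Y$ be a diagonal matrix with independent entries $\pm\sqrt{\Sigma_{ii}}$, each sign having probability $1/2$. Write $G=\operatorname{diag}(g)$.

**Lemma S1.** *Suppose that $c_1/N\le\Sigma_{ij}\le C/N$.*

1. *For $\operatorname{Im}z>0$ and for real $z\ge\tau$, we have $\big\||G|\Sigma|G|\big\|\le1$ and $N^{-1}\sum_i|g_i|^2\le1/c_1$.*
2. *For every positive vector $h$, we have $2\sqrt{c_1}-\|D\|\le\tau\le\max_i\{D_{ii}+1/h_i+(\Sigma h)_i\}$.*
3. *On $\mathcal G$, we have $\nu([\tau-\delta,\tau])\ge c\delta^6$ for $0<\delta\le1$.*

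These facts are standard in substance (Ajanki et al. 2019, Lehner 1999). We prove them in the form needed here.

*Proof.* The imaginary part of (1) shows that the positive vector $y=-\operatorname{Im}g/|g|$ satisfies $|G|\Sigma|G|y\le y$. This bounds the norm. Entrywise, $|G|\Sigma|G|\ge c_1N^{-1}|g||g|^\top$, which gives the second bound. Real $z$ follow by taking limits.

Now let $g=g(\tau)$. If $\|G\Sigma G\|<1$, the implicit function theorem continues $g$ as a real analytic function across $\tau$. This contradicts $\tau\in\operatorname{supp}\nu$. So the norm is one, and there is a positive vector $\phi$ with $\Sigma\phi=\phi/g^2$.

The lower bound in part 2 is (1) at the smallest coordinate of $g$. For the upper bound, convexity gives $1/h\ge1/g-(h-g)/g^2$. Hence $\phi^\top(D\mathbf 1+1/h+\Sigma h)\ge\tau\,\phi^\top\mathbf 1$.

On $\mathcal G$, each $g_i$ is of order one on $[\tau,\tau+1]$, and the entries of $\phi=g^2\,\Sigma\phi$ are comparable. For $0<x\le1$, put $w=g-g(\tau+x)>0$, and let $\bar w(x)$ be its mean. Subtracting two instances of (1) gives
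$$
\frac{w}{g^2}+\frac{w^2}{g^2\,g(\tau+x)}=x\mathbf 1+\Sigma w .
$$
Pairing with $\phi$ shows that $N^{-1}\sum_iw_i^2\asymp x$. The identity also gives $\max_iw_i\le C(x+\bar w(x))$. Thus $\bar w(x)\asymp\sqrt x$ for small $x$. For a sufficiently small constant $c'$,
$$
c\sqrt x\le\bar w(x)-\bar w(c'x)\le\int\frac{x\,\nu(dy)}{(\tau+c'x-y)(\tau+x-y)}\le\frac{\nu([\tau-\delta,\tau])}{c'x}+\frac x{\delta^2}.
$$
Taking $x$ to be a small multiple of $\delta^4$ proves part 3. ∎

**Lemma S2.** *Under Assumption 1, each of the three models listed in Section 3.1 satisfies Assumption 2.*

*Proof.* In an SBM, $g$ is constant on communities by uniqueness. Lemma S1(1) therefore bounds it, at $\tau$ and on the upper half-plane, whenever the communities have size of order $N$.

In the DCBM, (1) and Lemma S1(1) give $|1/g_i-1/g_l|\le C|\psi_i-\psi_l|$ for nodes in the same community. Fix $\delta>0$. With probability tending to one, every $i$ has at least $c\delta N$ such nodes $l$ with $|\psi_i-\psi_l|\le\delta$. Then $c\delta(1/g_i+C\delta)^{-2}\le1/c_1$, which bounds $g_i$ if $\delta$ is small.

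In the third model, some row sum $g_l(\Sigma g)_l$ of $G\Sigma G$ is at most one. For this $l$, (1) gives $2(\Sigma g)_l\le\tau-D_{ll}$. Hence $1/g_i\ge(1-\zeta/2)\tau-2\|D\|$ for all $i$. Finally, $\|D\|\le c_2N^{-1/2}$, and $\tau$ is bounded below by Lemma S1(2). ∎

### A.2 Fourier Weights of an Approximate Eigenvector

In this subsection the probabilities $P_{ij}\in(0,1)$ are deterministic. Let $W_{ij}=\omega(A_{ij}-P_{ij})$ for $i\ne j$, with $\omega>0$, and let $W_{ii}=0$. We are given:

- a symmetric matrix $\Sigma$ with entries in $[0,C_0/N]$ and $\Sigma_{ij}=\operatorname{Var}W_{ij}$ for $i\ne j$;
- a vector $g\in[1/C_0,C_0]^N$ with $\|G\Sigma G\|\le1$;
- a deterministic orthogonal projection $\Pi$ of rank at most $d$, where $d\ge1$.

Put $T=\operatorname{diag}(1/g+\Sigma g)$ and $\gamma^2=\omega^2+d/N$. Constants depend only on $C_0$.

For matrix valued functions of $A$, we use the inner product $\langle f,h\rangle=\mathbf E\operatorname{tr}(f^\top h)$ and the associated norm $\|f\|$. Let $\xi_{ij}$ be the standardized version of $A_{ij}$. For a set $\Gamma$ of node pairs, let $\xi_\Gamma=\prod_{ij\in\Gamma}\xi_{ij}$, and let $V(\Gamma)$ be the set of nodes that $\Gamma$ touches. The $\xi_\Gamma$ form an orthonormal basis, and we write $\hat f_{ij}(\Gamma)=\mathbf E[f_{ij}\xi_\Gamma]$.

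All operators below act on each column separately. It is therefore enough to describe them on the *states* $|i,\Gamma\rangle=e_i\xi_\Gamma$. The *support* of a state is $U=\{i\}\cup V(\Gamma)$, its *level* is $|U|$, and its *order* is $|V(\Gamma)|$. We write $f_\ell$ for the part of $f$ of level $\ell$, and $f_{[v]}$ for the part of order $v$. Diagonal deterministic matrices preserve the level, and all deterministic matrices preserve the order.

Since $W_{ij}\xi_{ij}=\sqrt{\Sigma_{ij}}+\omega(1-2P_{ij})\xi_{ij}$,
$$
W|i,\Gamma\rangle=\sum_{j\ne i}\sqrt{\Sigma_{ij}}\,|j,\Gamma\triangle\{ij\}\rangle+\omega\sum_{j:\,ij\in\Gamma}(1-2P_{ij})\,|j,\Gamma\rangle .
$$
Define the growth operator and the remainder by
$$
\mathcal C|i,\Gamma\rangle=\sum_{j\notin U}\sqrt{\Sigma_{ij}}\,|j,\Gamma\cup\{ij\}\rangle,\qquad \mathcal R=W-\mathcal C-\mathcal C^* .
$$
The operator $\mathcal C$ maps level $\ell$ to level and order $\ell+1$. Its adjoint deletes the edge at $i$ when $i$ has degree one in $\Gamma$. All remaining terms preserve $U$, so $\mathcal R$ preserves the level.

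Call a state *pendant* if $i$ has degree one in $\Gamma$ and its neighbour has degree at least two. Let $\mathcal P$ project onto the span of the pendant states. The range of $(G\mathcal C)^2$ lies in this span.

**Lemma S3.**

1. *$T-W=(1-\mathcal C^*G)(G^{-1}-\mathcal C)+\mathcal Z-\mathcal R$, where $\mathcal Z$ is diagonal in the states and $0\le\mathcal Z\le C\ell/N$ on level $\ell$.*
2. *$\|(G\mathcal C)^j\|\le C$ for all $j\ge0$.*
3. *$\mathcal P\mathcal R\mathcal P=0$. On level $\ell$, $\|\mathcal R\|\le C\gamma\ell$ and $\|\mathcal R\mathcal P\|\le C\gamma\sqrt\ell$.*
4. *If $\Pi b=b$, then $\|(\mathcal C^*Gb)_\ell\|\le C\gamma\sqrt\ell\,\|b_{[\ell+1]}\|$. Consequently $\|\Pi G\mathcal C\|\le C\gamma\sqrt\ell$ on level $\ell$.*

*Proof.* A state produced by $\mathcal C$ determines the state it came from. Hence $\mathcal C^*G\mathcal C$ is diagonal, with entry $\sum_{j\notin U}\Sigma_{ij}g_j$. Part 1 follows, with $\mathcal Z$ having entry $\sum_{j\in U}\Sigma_{ij}g_j$. For the same reason, for $j\ge1$,
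$$
\|(G\mathcal C)^j\|^2\le\max_i\big((\Sigma G^2)^j\mathbf 1\big)_i=\max_i\big(\Sigma G(G\Sigma G)^{j-1}g\big)_i\le\frac{C_0}N\|g\|^2\le C_0^3 .
$$

On level $\ell$, the symmetric matrix $\mathcal R$ has at most $2\ell$ nonzero entries in each row, each of size at most $C\gamma$. This bounds $\|\mathcal R\|$.

From a pendant state, $\mathcal R$ either moves to the neighbour of $i$ and keeps $\Gamma$, or adds an edge $ij$ with $j\in V(\Gamma)$ and moves to $j$. In both cases the new node has degree at least two, so $\mathcal P\mathcal R\mathcal P=0$. For the first kind of move, each state has one image and each image has at most $\ell$ preimages. Its squared norm is thus at most $\ell\omega^2$.

For the second kind, fix a pendant state $|i,\Gamma\rangle$. We count the pairs $(j,i')$ for which its image $|j,\Gamma\cup\{ij\}\rangle$ is also reached by such a move from a pendant state at $i'$. Either $i'=i$, or $i'$ has degree two in $\Gamma$ and $j$ is one of its neighbours. There are at most $3\ell$ such pairs. The Gram matrix of this part of $\mathcal R\mathcal P$ therefore has row sums at most $3\ell C_0/N$. This proves part 3.

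For part 4, consider one column of $b$. Its coefficient vectors satisfy $|\hat b_j(\Gamma)|\le\|\Pi e_j\|\,\|\hat b(\Gamma)\|$, and $\sum_j\|\Pi e_j\|^2\le d$. By the Cauchy–Schwarz inequality, the squared coefficient of $\mathcal C^*Gb$ at $|i,\Gamma\rangle$ is at most
$$
\frac{Cd}N\sum_{j\notin U}\|\hat b(\Gamma\cup\{ij\})\|^2 .
$$
Sum over the states of level $\ell$. Each graph on $\ell+1$ nodes appears at most once for each of its leaves. The last assertion follows by duality. ∎

**Theorem S1.** *There is a constant $\delta_0\in(0,1]$ with the following property. Let $L\ge2$ be an integer with $\gamma^2L^3\le\delta_0$. Suppose that*
$$
(T-W)f=b+e,\qquad \|f\|\le1,\qquad \Pi b=b,\qquad \|e\|\le L^{-2}.
$$
*Then, with $\pi=\|\Pi f\|$,*
$$
\|f_\ell\|\le C\ell\,(\pi+L^{-3/2})\qquad\text{for }1\le\ell\le L. \tag{S1}
$$

*Proof.* The constants $C$ below do not depend on $\delta_0$. Let $\chi$ multiply the part of order $v$ by a number that equals $1$ for $v\le3L$, equals $0$ for $v\ge4L$, and is linear in between. Put
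$$
\tilde f=\chi f,\qquad\tilde b=\chi b,\qquad r=(G^{-1}-\mathcal C)\tilde f .
$$
Then $\tilde f=Gr+G\mathcal C\tilde f$. Iterating this identity and using Lemma S3(2) gives
$$
\|\tilde f_\ell\|\le C\sum_{j\le\ell}\|r_j\|,\qquad\|(1-\mathcal P)\tilde f\|\le C\|r\|. \tag{S2}
$$
So it suffices to bound each $\|r_j\|$. On levels up to $4L+3$, Lemma S3 gives
$$
\|\mathcal R\mathcal P\|\le C\sqrt{\delta_0}/L,\qquad\|\mathcal R\|\le C\sqrt{\delta_0/L},\qquad\|\mathcal Z\|\le CL^{-2},\qquad\|W\|\le C. \tag{S3}
$$
Since $W$ changes the order by at most two, the commutators satisfy $\|[\chi,W]\|\le C/L$ and $\|[\chi,[\chi,W]]\|\le C/L^2$. The equation for $f$ becomes
$$
(1-\mathcal C^*G)r+\mathcal Z\tilde f-\mathcal R\tilde f=\tilde b+\chi e+[\chi,W]f. \tag{S4}
$$

*Step 1: the norm of $r$.* We have
$$
\langle\tilde f,(T-W)\tilde f\rangle=\langle\chi^2f,b+e\rangle+\tfrac12\langle f,[\chi,[\chi,W]]f\rangle\le\pi\|\tilde b\|+CL^{-2}.
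$$
By Lemma S3(1), the left side is at least $\langle r,Gr\rangle-\langle\tilde f,\mathcal R\tilde f\rangle$. From $\mathcal P\mathcal R\mathcal P=0$, (S2) and (S3),
$$
|\langle\tilde f,\mathcal R\tilde f\rangle|\le C\|r\|/L+C\sqrt{\delta_0}\,\|r\|^2,\qquad\|\mathcal R\tilde f\|\le C(\|r\|+1/L).
$$
Equation (S4) then gives $\|\tilde b\|\le C(\|r\|+1/L)$. For small $\delta_0$, these bounds combine to
$$
\|r\|+\|\tilde b\|+\|(1-\mathcal P)\tilde f\|\le C(\pi+1/L). \tag{S5}
$$

Put $\beta=L^{-1/2}(\pi+1/L)$. By the pigeonhole principle, there is $\ell_*\in[L,2L]$ such that $\|r_\ell\|+\|\tilde b_\ell\|\le C\beta$ for both $\ell=\ell_*$ and $\ell=\ell_*+1$. Let $\mu=\max_{\ell\le\ell_*}\|r_\ell\|$. By (S2), $\|\tilde f_\ell\|\le CL\mu$ for $\ell\le\ell_*$.

*Step 2: comparison of $r$ with $\tilde b$ on each level.* Let $y=r-\tilde b$. The commutator in (S4) vanishes on levels up to $2L$. On these levels,
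$$
y=\mathcal C^*Gy+h+\mathcal R\tilde f,\qquad h=\mathcal C^*G\tilde b-\mathcal Z\tilde f+\chi e .
$$
For $\ell<\ell_*$ it follows that
$$
y_\ell=(\mathcal C^*G)^{\ell_*-\ell}y_{\ell_*}+\sum_{0\le j<\ell_*-\ell}(\mathcal C^*G)^j\big(h_{\ell+j}+\mathcal R\tilde f_{\ell+j}\big).
$$
The first term has norm at most $C\beta$. By Lemma S3(4), (S3), (S5) and the Cauchy–Schwarz inequality,
$$
\sum_{\ell<\ell_*}\|h_\ell\|\le C\sqrt L\,\big(\|\tilde b\|/L+L^{-2}\big)\le C\beta .
$$
For $j\ge2$ we have $(\mathcal C^*G)^j=(\mathcal C^*G)^j\mathcal P$. Also $\mathcal P\mathcal R=\mathcal P\mathcal R(1-\mathcal P)$. The terms containing $\mathcal R$ with $j\ge2$ therefore contribute at most
$$
C\sqrt L\cdot L^{-1}\|(1-\mathcal P)\tilde f\|\le C\beta .
$$
Each of the two terms with $j\le1$ contributes at most
$$
C\sqrt{\delta_0}\,L^{-1}\|\tilde f_{\ell+j}\|+CL^{-1/2}\|(1-\mathcal P)\tilde f\|\le C\sqrt{\delta_0}\,\mu+C\beta .
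$$
Thus $\|y_\ell\|\le C\beta+C\sqrt{\delta_0}\,\mu$ for all $\ell\le\ell_*+1$.

*Step 3: the size of $\tilde b$ on each level.* Apply $\Pi$ to $\tilde f=G\tilde b+Gy+G\mathcal C\tilde f$, and take the part of order $v\le\ell_*$. With levels below one read as zero,
$$
\Pi G\tilde b_{[v]}=\Pi\tilde f_{[v]}-\Pi Gy_{[v]}-\Pi G\mathcal C\tilde f_{v-1}.
$$
The left side has norm at least $\|\tilde b_{[v]}\|/C_0$, because $\Pi\tilde b=\tilde b$ and $G\ge1/C_0$. On the right, $\|y_{[v]}\|\le\|y_v\|+\|y_{v+1}\|$, and the last term has norm at most $C\gamma L^{3/2}\mu$ by Lemma S3(4). Hence
$$
\|\tilde b_{[v]}\|\le C(\pi+\beta+\sqrt{\delta_0}\,\mu).
$$
Since $\|\tilde b_\ell\|\le\|\tilde b_{[\ell-1]}\|+\|\tilde b_{[\ell]}\|$ and $r=y+\tilde b$, we obtain $\mu\le C(\pi+\beta)+C\sqrt{\delta_0}\,\mu$. For small $\delta_0$ this gives $\mu\le C(\pi+L^{-3/2})$. Now (S1) follows from (S2). ∎

### A.3 Proof of Theorem 1

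Let $f=f^{(k)}$ be $\mathbf I(\mathcal E_1)u_{1k}u_{1k}^\top$, averaged over the random choice of eigenbasis. Then $\|f\|_F\le1$ and $Hf=\lambda_kf$.

Let $Q_k$ be the conditional expectation of $f^{(k)}_{S_0}$ given the partition and the positions and edges inside $S_0$. Given this information, the two subnetworks are independent and identically distributed. Therefore
$$
\mathbf E\big[M_{kl}^2\,\mathbf I(\mathcal E_1\cap\mathcal E_2)\big]=\mathbf E\operatorname{tr}(Q_kQ_l)\le\big(\mathbf E\|Q_k\|_F^2\ \mathbf E\|Q_l\|_F^2\big)^{1/2}. \tag{S6}
$$
This holds for every subnetwork event, including the sure event.

*Lower bound.* Take the sure event. Let $\Pi_0$ project onto the column space of the $o\times d$ matrix of positions in $S_0$. Write $u=u_{1k}$ and $y=\Pi u$. The restriction of $y$ to $S_0$ lies in the range of $\Pi_0$, so
$$
\|\Pi_0u_{S_0}\|^2\ge\sum_{i\in S_0}(2u_iy_i-y_i^2).
$$
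Given $V_1$ and its subnetwork, $S_0$ is a uniformly random subset of $V_1$. The right side therefore has mean $\alpha\mathbf Ea_k$. Since $\sqrt d\,\|Q_k\|_F\ge\operatorname{tr}(\Pi_0Q_k)$, Jensen's inequality gives the first bound in (2).

*Upper bound.* Condition further on all the positions. Taking the expectation given $A_{S_0}$ keeps exactly those terms with $V(\Gamma)\subset S_0$. By Jensen's inequality,
$$
\mathbf E\|Q_k\|_F^2\le\mathbf E\sum_{i,j,\Gamma}\mathbf P\big(V(\Gamma)\cup\{i,j\}\subset S_0\mid V_1\big)\,\hat f_{ij}(\Gamma)^2\le\mathbf E\sum_\ell\alpha^\ell\|f_\ell\|^2. \tag{S7}
$$

We may assume that $N$ is large, so that $\tau\asymp1$ by Lemma S1. Fix positions in $\mathcal G$, and divide the identity
$$
(t-D-W)f=\Theta f+(t-\lambda_k)f
$$
by $t$. By (1), the result has the form required in Theorem S1, with noise $W/t$, profile $\Sigma/t^2$ and vector $t\,g(t)$.

The norm condition on this vector is Lemma S1(1). By (1), $t\,g_i(t)\ge t/(t-D_{ii})\ge1/2$. Also $t\,g_i(t)\le2\tau c_3$ for $t\le2\tau$, and $t\,g_i(t)\le t/(t-\tau)\le2$ otherwise. So $C_0$ does not depend on $t$.

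Let $L$ be the integer part of $\min\{(\delta_0/\gamma^2)^{1/3},\|e\|^{-1/2}\}$. If $L\ge2$, then (S1) gives, for $0<x<1$,
$$
\sum_\ell x^\ell\|f_\ell\|^2\le\frac{C(\pi^2+L^{-3})}{(1-x)^3}+x^L\le\frac{C(\pi^2+\gamma^2+\|e\|^{3/2})}{(1-x)^3}.
$$
Here we used $x^L\le C\{(1-x)L\}^{-3}$. If $L<2$, the final bound is trivial. Averaging over the positions and applying Jensen's inequality yields
$$
\mathbf E\sum_\ell x^\ell\|f_\ell\|^2\le C(1-x)^{-3}\varepsilon_k. \tag{S8}
$$
Take $x=\alpha$ and use (S6) and (S7). ∎

### A.4 Proof of Theorem 2

If $M_{kk}\to0$ in probability, the first bound in (2) gives $\mathbf Ea_k\to0$.

For the converse, fix any sequence of positions in $\mathcal G$. The sum of the $k$ largest eigenvalues of $A_{V_1}$ is convex and $\sqrt{2k}$-Lipschitz in the entries above the diagonal. By (F4), the conditional variance of $\lambda_k$ is at most $8k/(N\rho)$.

Fix $\delta>0$. Apply (F1) to $D+W+Y$, and note that $\|Y\|\to0$. By Lemma S1(3), with probability tending to one, $D+W$ has a number of eigenvalues of order $N$ above $\tau-2\delta$. Since $\Theta$ has rank at most $d$, it follows that $\lambda_k\ge\tau-2\delta$ with probability tending to one.

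Let $\bar\lambda_k$ be the conditional mean of $\lambda_k$. The last two paragraphs show that $(\tau-\bar\lambda_k)_+\to0$. The convergence is uniform on $\mathcal G$, because the sequence of positions was arbitrary.

Apply Theorem 1 with $\mathcal E=\mathcal G$ and $t=\max\{\tau,\bar\lambda_k\}$. If $a_k\to0$ in probability, then $\varepsilon_k\to0$, and so $\mathbf EM_{kk}^2\to0$. The claims about $M_{kl}$ and $M_{lk}$ follow from (S6). ∎

### A.5 Proof of Theorem 3

Here $d=1$, $\rho=N^{-1/2}$ and $\Theta=\theta\Pi$ with $\theta\to\infty$. So $a_2\to0$ by (3) and (F3).

With probability bounded away from zero, $V_1$ contains exactly one node $i$ with $x_i=25$, and this node lies in $S_0$. Condition on this event. The inequalities below hold with probability tending to one.

The vector $h=We_i$ satisfies $\|h\|\to5$ and $\|\Pi h\|\to0$ in probability. Put $y=(e_i+h/\|h\|)/\sqrt2$. Applying (F3) to the other nodes gives $y^\top Wy\ge3.9$. Since $\|\Pi y\|\to0$, $\theta\to\infty$ and $\|W\|=O_p(1)$, restricting $H$ to the span of $y$ and the range of $\Pi$ shows that $\lambda_2\ge3.5$. Interlacing gives $\lambda_2=O_p(1)$.

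Let $H'$ be $H$ with node $i$ deleted. Its largest eigenvalue diverges, and its other eigenvalues are at most $2.5$. Thus $\lambda_2$ has distance at least one from the spectrum of $H'$. The eigenvalue equation for $u=u_{12}$ then gives
$$
1-u_i^2\le u_i^2\|He_i\|^2\le26\,u_i^2 .
$$
Let $i_*$ be the first node of $S_0$ with the largest value of $x$. It is determined by the conditioning that defines $Q_2$. By (S6), $\mathbf EM_{22}^2\ge(\mathbf Eu_{i_*}^2)^2$, which is bounded away from zero. ∎

### A.6 Proof of Theorem 4

Fix any sequence of labels for which every community has at least $p_0N$ nodes. For $x\in\{-1,1,2\}$, the matrix $D+W+xY$ satisfies the hypotheses of (F2), by the first paragraph of the proof of Lemma S2. Its edge is $\tau$ when $x=\pm1$. When $x=2$, Lemma S1(2) with $h=g(\tau)$ shows that its edge is at most $\tau+C/N$.

Let $\Phi_k(x)$ be the sum of the $k$ largest eigenvalues of $D+W+xY$. By convexity,
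$$
2\Phi_k(1)-\Phi_k(2)\le\Phi_k(0)\le\tfrac12\{\Phi_k(1)+\Phi_k(-1)\}.
$$
Hence $\Phi_k(0)=k\tau+O_p(N^{-2/3})$ for each fixed $k$. So each leading eigenvalue of $D+W$ is $\tau+O_p(N^{-2/3})$.

The matrix $\Theta$ is positive semidefinite of rank $K$. For $k>K$, $\lambda_k$ therefore lies between the $k$-th and the $(k-K)$-th eigenvalue of $D+W$. Together with (F3), this proves the claim about $\mathbf P(\mathcal E_1^\kappa)$.

We have $\mathcal E^\kappa\subset\mathcal G$ for a suitable $c_3$. On $\mathcal E^\kappa$ we also have $\theta\ge c\sqrt N$, so $a_k\le C_\kappa/N$ by (3). With $t=\tau$, this gives $\varepsilon_k\le C_\kappa/N$. The bound on $M_{kl}$ follows from Theorem 1 and (S6).

For the last statement, let $f^0$ be the analogue of $f^{(l)}$ for the subnetwork on $S_0$. On the event that both $V_1$ and $S_0$ satisfy $\mathcal E^\kappa$, the expected squared overlap is $\mathbf E\operatorname{tr}(f^{(k)}_{S_0}f^0)$. Only the terms of $f^{(k)}$ whose nodes lie in $S_0$ contribute. As in (S7), this expectation is at most
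$$
\sum_\ell\big(\alpha^\ell\,\mathbf E\|f^{(k)}_\ell\|^2\big)^{1/2}\big(\mathbf E\|f^0_\ell\|^2\big)^{1/2}.
$$
Apply the Cauchy–Schwarz inequality, and then (S8) with $x=\sqrt\alpha$ to both subnetworks. Since $o\ge N/2$, the result is at most $C_\kappa N^2/m^3$. ∎

### A.7 Proof of Theorem 5

Let $p$ be the edge probability, and divide $H$ by $\sqrt{p(1-p)}$. In the rescaled problem $\Sigma_{ij}=1/N$, $g(\tau)=\mathbf 1$ and $\Pi=\mathbf 1\mathbf 1^\top/N$. With $\mathcal E=\mathcal E^\kappa$, the matrix $f=f^{(k)}$ satisfies
$$
(2-W)f=b+e,\qquad b=\theta\Pi f,\qquad\theta\asymp\sqrt N,\qquad\|e\|\le CN^{-2/3},\qquad\pi\le CN^{-1/2}.
$$
Constants may now depend on $p$ and $\kappa$. Theorem S1 applies with $L\asymp N^{1/3}$. By (S1) and (S5),
$$
\|f_\ell\|\le C\ell N^{-1/2}\quad(\ell\le L),\qquad\|\tilde b\|+\|(1-\mathcal P)\tilde f\|\le C/L. \tag{S9}
$$
The positions are deterministic, so the first inequality in (S7) is an equality.

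**Part (a).** The upper bound is Theorem 4. For the lower bound, let $\Xi_\ell=\mathcal C^{\ell-1}I_N$, which has level $\ell$ and satisfies $\|\Xi_\ell\|\le\sqrt N$. Put $y_\ell=\langle f,\Xi_\ell\rangle$ and $y_0=0$. Then $y_1=\mathbf P(\mathcal E_1)\ge3/4$, and $|y_\ell|\le C\ell$ for $\ell\le L$.

On level $\ell$ we have $\mathcal C^*\mathcal C=1-\ell/N$. Pairing the equation for $f$ with $\Xi_\ell$ therefore gives
$$
y_{\ell+1}-2y_\ell+y_{\ell-1}=\frac{\ell-1}N\,y_{\ell-1}-\langle e+b+\mathcal Rf,\Xi_\ell\rangle .
$$
We sum the absolute values of the terms on the right over $\ell\le J$, where $J\le L$.

- The first terms contribute at most $CJ^3/N$.
- The terms with $e$ contribute at most $\sqrt{NJ}\,\|e\|\le C\sqrt{J/L}$.
- We have $|\langle b,\Xi_1\rangle|\le\|\tilde b\|$. For $\ell\ge2$, Lemma S3(4) gives $|\langle b,\Xi_\ell\rangle|\le C\sqrt\ell\,\|\tilde b_{[\ell]}\|$. These terms contribute at most $CJ/L$.
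- For $\ell\le2$, the terms with $\mathcal R$ are $O(N^{-1/2})$. For $\ell\ge3$ we have $\Xi_\ell=\mathcal P\Xi_\ell$, so Lemma S3(3) bounds them by $C\sqrt\ell\,\|(1-\mathcal P)\tilde f_\ell\|$. These terms contribute at most $CJ/L$.

If $J$ is the integer part of a sufficiently small multiple of $L$, the total is at most $1/4$. Then $y_\ell\ge\ell/2$, and hence $\|f_\ell\|^2\ge\ell^2/(4N)$, for $\ell\le J$.

For a term of level $\ell\le N/(3m)$, the probability in (S7) is at least $1-(\ell+1)m/N\ge1/3$. Thus
$$
\mathbf E\big[M_{kk}^2\,\mathbf I(\mathcal E_1\cap\mathcal E_2)\big]\ge\frac cN\min\{J,N/m\}^3\ge c\min\{1,N^2/m^3\}.
$$
Since $|M_{kk}|\le1$, this bound and Theorem 4 give the criterion for $M_{kk}\to0$.

**Part (b).** By symmetry, $\hat f_{ij}(\Gamma)$ depends only on the *type* $\mathsf t$ of $(i,j,\Gamma)$. This is the isomorphism class of the graph $\Gamma$ on $V(\Gamma)\cup\{i,j\}$ with ordered roots $i,j$. If $\mathsf t$ has $v$ nodes and $\operatorname{aut}(\mathsf t)$ automorphisms, the number of triples of this type is asymptotic to $N^v/\operatorname{aut}(\mathsf t)$.

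By (S9), every subsequence has a further subsequence along which the limits
$$
w(\mathsf t)=\lim N^{(v+1)/2}\hat f_{ij}(\Gamma)\qquad\text{exist, with}\qquad|w(\mathsf t)|\le Cv\sqrt{\operatorname{aut}(\mathsf t)}. \tag{S10}
$$
It suffices to prove (4) along such a subsequence, chosen for both $f^{(k)}$ and $f^{(l)}$.

Call the root $i$ *isolated* if $i\notin V(\Gamma)\cup\{j\}$. Call it *retractable* if $i\ne j$ and $i$ has degree one. Let $\mathsf t^+$ be obtained by joining a new node to $i$ and moving the root there. If $i$ is retractable, let $\mathsf t^-$ be obtained by the reverse operation. Otherwise set $w(\mathsf t^-)=0$. We claim that
$$
w(\mathsf t)=0\quad\text{if $i$ is isolated},\qquad 2w(\mathsf t)=w(\mathsf t^+)+w(\mathsf t^-)\quad\text{otherwise}. \tag{S11}
$$

Suppose first that $i$ is isolated. The coefficient of $\Pi f$ at $(i,j,\Gamma)$ is $N^{-1}\sum_{i'}\hat f_{i'j}(\Gamma)$. After multiplication by $N^{(v+1)/2}$, it tends to $w(\mathsf t)$. By symmetry, this normalized coefficient is also $O(\sqrt N\|\Pi\tilde f\|)=O(\|\tilde b\|)$, which tends to zero.

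Now suppose that $i$ is not isolated. Take the coefficient of $(2-W)f=b+e$ at $(i,j,\Gamma)$ and multiply it by $N^{(v+1)/2}$. The moves of $W$ that add a node to $V(\Gamma)\cup\{i,j\}$ give $w(\mathsf t^+)$ in the limit, and the move that removes a node gives $w(\mathsf t^-)$. There are boundedly many other moves, each of weight $O(N^{-1/2})$.

The term from $e$ is $O(\sqrt N\|e\|)$, which tends to zero. The coefficient $\hat b_{ij}(\Gamma)$ does not depend on $i$, so its value is shared by a number of triples of order $N^{v+1}$. The term from $b$ is therefore $O(\|\tilde b\|)$, which also tends to zero. This proves (S11). Since $f$ is symmetric, the same relations hold at the root $j$.

Call $\mathsf t$ a *path type* if the component containing $i$ is a path with endpoints $i$ and $j$. When $i=j$, this means a single node. For any other type, retract $i$ and then $j$ as far as possible. This gives a core in which neither root is retractable, and in which either $i\ne j$ or $i=j\in V(\Gamma)$.

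Let $\mathsf t_{x,y}$ be obtained from this core by growing tails of lengths $x$ and $y$ at the two roots. For fixed $y$, (S11) shows that $w(\mathsf t_{x,y})$ is proportional to $x$ if $i$ is isolated in the core, and to $x+1$ otherwise. The same holds in $y$. So $w(\mathsf t_{x,x})$ grows quadratically in $x$, unless $w$ vanishes on the whole family. Growing tails does not change the number of automorphisms, so (S10) allows only linear growth. Thus $w$ vanishes except on path types.

A path type consists of a path with $v_0\ge1$ nodes and a disjoint, possibly empty, graph $\Gamma_0$. By (S11), its value is $v_0\,w_0(\Gamma_0)$, where $w_0(\Gamma_0)$ is the value for $v_0=1$. Taking the coefficient at $\Gamma_0$ in $\operatorname{tr}f=\mathbf I(\mathcal E_1)$ gives
$$
w_0(\Gamma_0)=\lim N^{|V(\Gamma_0)|/2}\,\mathbf E[\mathbf I(\mathcal E_1)\xi_{\Gamma_0}].
$$
In particular, the limits are the same for $f^{(k)}$ and $f^{(l)}$.

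Finally, expand $\mathbf E\operatorname{tr}(Q_kQ_l)$ as in (S7). After multiplication by $N$, the levels above $\ell_0$ contribute at most $C\sum_{\ell>\ell_0}\alpha^\ell\ell^2+N\alpha^L$, by (S9). We may therefore pass to the limit term by term. With $\alpha_0=\lim\alpha$,
$$
N\,\mathbf E\big[M_{kl}^2\,\mathbf I(\mathcal E_1\cap\mathcal E_2)\big]\to\Big(\sum_{v_0\ge1}v_0^2\alpha_0^{v_0}\Big)\sum_{\Gamma_0}\frac{\alpha_0^{|V(\Gamma_0)|}\,w_0(\Gamma_0)^2}{\operatorname{aut}(\Gamma_0)},
$$
where the last sum runs over isomorphism classes. The same expansion, applied to the scalar function $\mathbf I(\mathcal E_1)$, identifies this sum as $\lim\mathbf P(\mathcal E_1\cap\mathcal E_2)$, which is at least $1/2$. The first factor equals $\alpha_0(1+\alpha_0)/(1-\alpha_0)^3$. Since
$$
\frac{\alpha(1+\alpha)}{N(1-\alpha)^3}=\frac{o\,(2o+m)}{m^3},
$$
this proves (4). ∎
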